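# Expected Sliced Transport Is Hardest to Estimate in Intrinsic Dimension One

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected sliced transport (EST) couples two probability measures by lifting one-dimensional optimal plans and averaging over directions. Liu et al. proved that its cost is a metric on finite discrete measures, and that it is weakly continuous at discrete measures on a compact set. We ask how far this convergence result can be improved when the measures are sampled. We show that empirical EST is consistent for all compactly supported measures, and we determine the minimax rates of estimation up to constants. For measures with $N$ atoms, order $N^2$ samples are necessary and sufficient. For supports of covering dimension $s\le 1$, the rate is $n^{-1/2}$ if $s<1/2$, $n^{-1/2}\log n$ if $s=1/2$, and $n^{-(1-s)/(2s)}$ if $s>1/2$. For measures of Sobolev dimension $s>1$, it is $n^{-(s-1)/(2s+2)}$. Thus no estimator is uniformly consistent in intrinsic dimension one, and beyond that point the exponent improves with dimension. The lower bounds come from one explicit construction, and the plug-in estimator attains all of them.

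## 1 Introduction

Optimal transport (OT) provides both a distance and a coupling between probability measures. When the measures are known only through $n$ samples, its accuracy deteriorates as their intrinsic dimension grows (Weed and Bach, 2019). Slicing removes this effect: on a ball, the $p$-th power of the sliced Wasserstein distance can be estimated at rate $n^{-1/2}$ for all measures. See Nadjahi et al. (2020) and Tran (2026) for the statistical theory.

Liu et al. (2024) added a coupling to the sliced framework, building on Rowland et al. (2019) and Mahey et al. (2023). Their EST plan matches mass of equal rank along a random direction and measures the cost in the original space. It now also serves as a reference coupling for entropic OT (Nguyen, 2026; Hsieh et al., 2026). Their Theorem B.4 gives convergence of the cost along weakly convergent discrete measures, provided the limits are discrete. It gives no rate.

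This leaves two questions. **Does EST between samples converge when the underlying measures are arbitrary?** And **how much of the statistical advantage of slicing survives the lifting?**

The closest subsequent work is by Tanguy et al. (2025). They define EST for general measures, show that it is a metric on countably supported measures, and show that the self-distance of a continuous measure can be positive. We use their definition, whose single-slice version appears in Muzellec and Cuturi (2019). We know of no earlier sampling rate or minimax lower bound for EST.

Our contributions are:

1. Proving that the empirical EST plan converges to the plan of Tanguy et al. for every pair of compactly supported measures.
2. Determining the minimax rates for finite measures, for measures of covering dimension at most one, and for Sobolev classes of every dimension above one.
3. Showing that the temperature parameter of Liu et al. does not change these rates, and that the lower bounds also apply to every other lifting with zero self-distance.

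## 2 Estimating Expected Sliced Transport

### 2.1 Preliminaries

Fix $d\ge2$ and $p>1$. Let $B$ be the closed unit ball of $\mathbb R^d$ and $\sigma$ the uniform probability measure on $\mathbb S^{d-1}$. For $\mu\in\mathcal P(B)$ and a direction $\theta$, let $\theta_\#\mu$ be the law of $\theta\cdot X$ for $X\sim\mu$. Write $q^\mu$ for its quantile function and $\mu(\cdot\mid u)$ for the conditional law of $X$ given $\theta\cdot X=u$. We suppress $\theta$ in this notation. Disintegrating $\sigma\otimes\mu$ gives versions that are jointly measurable in $(\theta,u)$.

Put $\mu^t=\mu(\cdot\mid q^\mu(t))$. The lifted plan and the EST plan are

$$\gamma_\theta^{\mu,\nu}=\int_0^1\mu^t\otimes\nu^t\,dt,\qquad \bar\gamma^{\mu,\nu}=\int\gamma_\theta^{\mu,\nu}\,d\sigma(\theta).\tag{1}$$

Their costs are

$$D_\theta(\mu,\nu)=\int\|x-y\|^p\,d\gamma_\theta^{\mu,\nu},\qquad \mathcal D_p^p(\mu,\nu)=\int D_\theta(\mu,\nu)\,d\sigma(\theta).$$

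For discrete measures, these agree with the definitions of Liu et al. Throughout, $\mu_n,\nu_n$ are the empirical measures of two independent i.i.d. samples of size $n$ from $\mu,\nu$.

### 2.2 On sampling and lifting

Sampling moves normalized ranks by about $n^{-1/2}$. The next quantity measures how sensitive the conditional laws are to such a shift.

**Definition 2.1.** For a Borel function $\psi:B\to[-1,1]$, let $m^\nu_\psi(u)=\int\psi\,d\nu(\cdot\mid u)$ and

$$K_\theta(\nu,\psi;h)=\inf_b\left\{\int|m_\psi^\nu-b|\,d\theta_\#\nu+h\int_{-1}^1|b'|\right\},$$

where $b$ ranges over Lipschitz functions $[-1,1]\to[-1,1]$.

**Proposition 2.2.** *Let $\mu,\nu\in\mathcal P(B)$ and let $\phi,\psi:B\to[-1,1]$ be Borel. For almost every $\theta$,*

$$\mathbb E\left|\int\phi(x)\psi(y)\,d\big(\gamma_\theta^{\mu_n,\nu_n}-\gamma_\theta^{\mu,\nu}\big)\right|\le 2n^{-1/2}+2K_\theta(\nu,\psi;n^{-1/2}).$$

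The proof is in Appendix A.1.

**Theorem 2.3 (Consistency).** *For all $\mu,\nu\in\mathcal P(B)$ and every continuous $c:B\times B\to\mathbb R$,*

$$\mathbb E\left|\int c\,d\bar\gamma^{\mu_n,\nu_n}-\int c\,d\bar\gamma^{\mu,\nu}\right|\longrightarrow0.$$

*Proof.* Taking $b=0$ gives $K_\theta\le1$. Lipschitz functions are dense in $L^1(\theta_\#\nu)$, so $K_\theta\to0$ as $h\to0$. Proposition 2.2 and dominated convergence prove the claim for products $\phi(x)\psi(y)$. The Stone–Weierstrass theorem gives the general case. ∎

### 2.3 Minimax rates

**Definition 2.4.** We consider three subclasses of $\mathcal P(B)$.

- $\mathcal F_N$ consists of the measures with at most $N$ atoms.
- For $0<s\le1$, $\mathcal C_s(A)$ consists of the measures whose support can be covered by at most $A\delta^{-s}$ balls of radius $\delta$, for every $0<\delta\le1$.
- For $s>1$, $\mathcal H_s(A)$ consists of the measures with
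$$\|\mu\|_s^2:=\int|\hat\mu(\xi)|^2(1+\|\xi\|^2)^{(s-d)/2}\,d\xi\le A,\qquad \hat\mu(\xi)=\int e^{-i\xi\cdot x}d\mu(x).$$

The minimax risk of a class $\mathcal M$ is

$$\mathfrak R_n(\mathcal M)=\inf_{\widehat D}\ \sup_{\mu,\nu\in\mathcal M}\mathbb E\big|\widehat D-\mathcal D_p^p(\mu,\nu)\big|,$$

where $\widehat D$ ranges over all estimators based on the two samples.

**Remark 2.5.** For $1<s<d$, $\|\mu\|_s^2$ is comparable to the energy $\iint\|x-y\|^{-s}d\mu\,d\mu$. Finite energy is a standard way to say that $\mu$ has dimension at least $s$. For $s=d+2k$ with $k\ge0$, $\mathcal H_s(A)$ is a ball of densities in the Sobolev space $H^k$.

**Theorem 2.6.** *Let $n\ge2$, $N\ge6$ and $A\ge A_0(d,p,s)$. With constants depending only on $d,p,s,A$,*

$$\text{(i)}\quad \mathfrak R_n(\mathcal F_N)\asymp\min\{1,N/\sqrt n\},$$

$$\text{(ii)}\quad \mathfrak R_n(\mathcal C_s(A))\asymp
\begin{cases}
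n^{-1/2},&0<s<1/2,\\
n^{-1/2}\log n,&s=1/2,\\
n^{-\frac{1-s}{2s}},&1/2<s\le1,
\end{cases}$$

$$\text{(iii)}\quad \mathfrak R_n(\mathcal H_s(A))\asymp n^{-\frac{s-1}{2(s+1)}},\qquad s>1.$$

*The plug-in estimator $\mathcal D_p^p(\mu_n,\nu_n)$ attains the upper bounds, even if only one of the two measures belongs to the class. The lower bounds hold even if $\mu$ is known.*

*The lower bound in (ii) holds among finitely supported measures. It also holds among Ahlfors regular measures, meaning that $A^{-1}\delta^s\le\mu(B(x,\delta))\le A\delta^s$ for $x\in\operatorname{supp}\mu$ and $\delta\le1$. The lower bound in (iii) holds among $C^\infty$ densities.*

**Remark 2.7.** By (i), a small error $\varepsilon$ requires order $N^2/\varepsilon^2$ samples, although $O(N/\varepsilon^2)$ samples suffice to learn both measures in total variation. By (iii), the rate over an $L^2$ ball of densities is $n^{-1/6}$ in the plane and $n^{-1/4}$ in $\mathbb R^3$. Its exponent tends to $1/2$ as $d$ grows.

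*Sketch of the proof of Theorem 2.6.* The full proof is in Appendices A and B. It has three parts.

1. Below dimension one, a typical projection determines the point being projected. We control the variation of an approximate inverse.
2. Above dimension one, typical projections have Sobolev densities. We approximate conditional means by ratios of trigonometric polynomials.
3. For the lower bounds, we place two parallel combs between two heavy anchors. Each tooth has mass $h$ of order at most $n^{-1/2}$. Moving mass $h$ from one anchor to the other cannot be reliably detected. It does, however, shift the ranks by one tooth, so that many teeth are matched to the opposite comb. ∎

Several ingredients are classical. Conditional independence of induced order statistics is due to Bhattacharya (1974). The Fourier projection estimate follows Kaufman (1968) and Peres and Schlag (2000). Qualitative almost sure injectivity of projections appears in Barański et al. (2020). We also use the insertion inequality for paths (Rosenkrantz et al., 1977) and Le Cam's two-point method (Tsybakov, 2009).

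## 3 Variants and Consequences

### 3.1 Other liftings

One might suspect that the independent coupling in (1) causes the slow rates. Replace $\gamma_\theta^{\mu,\nu}$ by any measurable choice of a coupling of $\mu,\nu$ that projects onto the optimal one-dimensional plan.

**Corollary 3.1.** *If the resulting averaged cost vanishes when $\mu=\nu$, it obeys all the lower bounds of Theorem 2.6.*

For $p=2$, this includes the average over directions of the squared Pivot Sliced discrepancy of Tanguy et al.

### 3.2 Temperature

Liu et al. also average over directions with density proportional to $e^{-\tau D_\theta(\mu,\nu)}$.

**Corollary 3.2.** *For every fixed $\tau\in[0,\infty)$, Theorem 2.6 holds for the resulting cost, with $A_0$ and the constants also depending on $\tau$.*

### 3.3 Weak convergence and smoothness

In Appendix B.3, taking $n=N^2$ gives finite measures whose total variation distance tends to zero while $\mathcal D_p$ stays bounded below. Hence the convergence theorem of Liu et al. admits no uniform modulus. Uniform bounds on finitely many derivatives do not restore the parametric rate either.

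**Corollary 3.3.** *For each integer $k\ge0$, the minimax risk over a sufficiently large $C^k$ ball of densities supported in $B$ is at least $c\,n^{-\frac12+\frac1{2(d+k)}}$.*

The three corollaries are proved in Appendix B.5.

## 4 Conclusions

Empirical EST is always consistent on bounded sets, but it does not inherit the uniform parametric rate of sliced Wasserstein costs. Its minimax exponent vanishes at intrinsic dimension one and is positive on both sides. We have not determined the exact rate for the $C^k$ balls of Corollary 3.3, or for densities bounded away from zero.

## A Proof of Theorem 2.6: Upper bounds

We use two elementary inequalities. For $v\in\mathbb R^d$ and $\delta\ge0$,

$$\|v\|\,\sigma\{|\theta\cdot v|\le\delta\}\le C_d\delta.\tag{2}$$

For two distributions on $[-1,1]$ with distribution functions $F_1,F_2$ and quantile functions $q_1,q_2$, and for Lipschitz $b$,

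$$\int_0^1|b(q_1(t))-b(q_2(t))|\,dt\le\int|b'(u)|\,|F_1(u)-F_2(u)|\,du.\tag{3}$$

Indeed, for almost every $u$, the set of $t$ for which $u$ lies between $q_1(t)$ and $q_2(t)$ has measure $|F_1(u)-F_2(u)|$.

In Definition 2.1 we may also use any $b:[-1,1]\to[-1,1]$ of finite pointwise variation, with $\operatorname{Var}(b)$ replacing $\int|b'|$. To see this, interpolate $b$ linearly on increasing finite grids whose union is dense and contains all discontinuities. The interpolants converge pointwise and have no larger variation. Countably many piecewise linear functions suffice in the infimum, so $K_\theta$ is measurable in $\theta$.

### A.1 Proof of Proposition 2.2

By Fubini's theorem, for almost every $\theta$, distinct sample points almost surely have distinct projections. Fix such a direction.

Take independent uniform variables $U_1,\dots,U_n,V_1,\dots,V_n$ on $[0,1]$, with order statistics $U_{(i)},V_{(i)}$. Conditionally on them, draw $X_i\sim\mu^{U_{(i)}}$ and $Y_i\sim\nu^{V_{(i)}}$ independently. The resulting empirical measures have the joint law of $(\mu_n,\nu_n)$. Both lists are sorted along $\theta$, so their lifted plan is $\frac1n\sum_i\delta_{(X_i,Y_i)}$.

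Put $a=m_\phi^\mu\circ q^\mu$ and $e=m_\psi^\nu\circ q^\nu$. The error is the sum of

$$\begin{aligned}
S_1&=\frac1n\sum_i\big[\phi(X_i)\psi(Y_i)-a(U_{(i)})e(V_{(i)})\big],\\
S_2&=\frac1n\sum_i a(U_{(i)})\big[e(V_{(i)})-e(U_{(i)})\big],\\
S_3&=\frac1n\sum_i a(U_i)e(U_i)-\int_0^1ae\,dt.
\end{aligned}$$

The summands of $S_1$ are conditionally independent and centered, with variance at most one. Hence $\mathbb E|S_1|\le n^{-1/2}$. The same bound holds for the centered i.i.d. average $S_3$.

In $S_2$, replace $e$ by $b\circ q^\nu$. The expected error of this replacement is at most $2\int|m_\psi^\nu-b|\,d\theta_\#\nu$. Now apply (3) to the empirical distributions of $q^\nu(U_i)$ and $q^\nu(V_i)$. They satisfy $\mathbb E|F_1(u)-F_2(u)|\le n^{-1/2}$ for every $u$. Therefore

$$\mathbb E|S_2|\le2\int|m_\psi^\nu-b|\,d\theta_\#\nu+n^{-1/2}\int|b'|.$$

Taking the infimum over $b$ finishes the proof. ∎

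### A.2 An auxiliary result

**Lemma A.1.** *There is a real function $w$ with $\int(1+\|\xi\|)|w(\xi)|\,d\xi<\infty$ such that, for $x,y\in B$,*

$$\|x-y\|^p=\int\sum_{\psi\in\Psi_\xi}\psi(x)\psi(y)\,w(\xi)\,d\xi,\qquad \Psi_\xi=\{x\mapsto\cos(\xi\cdot x),\ x\mapsto\sin(\xi\cdot x)\}.$$

*Proof.* Let $\chi\in C_c^\infty$ be even and equal to one on $2B$. The function $H(z)=(\chi(z)-\chi(2z))\|z\|^p$ is even, smooth and compactly supported. So $H(z)=\int\cos(\xi\cdot z)w_0(\xi)\,d\xi$ for a real Schwartz function $w_0$. Moreover,

$$\chi(z)\|z\|^p=\sum_{j\ge0}2^{-jp}H(2^jz).$$

The $j$-th term contributes $O(2^{j(1-p)})$ to the weighted integral of $|w|$. These contributions are summable because $p>1$. Finally, expand $\cos(\xi\cdot(x-y))$. ∎

Define

$$\mathcal K(\nu;h)=\iint\sum_{\psi\in\Psi_\xi}K_\theta(\nu,\psi;h)\,d\sigma(\theta)\,|w(\xi)|\,d\xi.$$

Proposition 2.2 and Lemma A.1 give

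$$\int\mathbb E|D_\theta(\mu_n,\nu_n)-D_\theta(\mu,\nu)|\,d\sigma\le Cn^{-1/2}+2\mathcal K(\nu;n^{-1/2}).\tag{4}$$

If $\nu\in\mathcal F_N$, interpolating $m^\nu_\psi$ between the projected atoms gives $K_\theta\le2Nh$. Together with $K_\theta\le1$, this proves the upper bound in (i). The upper bounds in (ii) and (iii) follow from (4) and the next two lemmas. By symmetry, either measure may play the role of $\nu$.

### A.3 Dimension at most one

**Lemma A.2.** *If $\nu\in\mathcal C_s(A)$ and $0<h\le1$, then*

$$\mathcal K(\nu;h)\le Ch\sum_{k=1}^{\lceil1/h\rceil}k^{1-1/s}.$$

*If $s<1$, then also $\mathcal D_p(\nu,\nu)=0$.*

*Proof.* Choose $z_1\in\operatorname{supp}\nu$. Given $Z_k=\{z_1,\dots,z_k\}$, let $z_{k+1}$ be a point of the support farthest from $Z_k$, at distance $\delta_k$. The points $z_1,\dots,z_{k+1}$ are $\delta_k$-separated. Covering by balls of radius $\delta_k/3$ therefore gives $\delta_k\le3(A/k)^{1/s}$.

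For almost every $\theta$, distinct points of this sequence have distinct projections. Let $\pi_k(u)$ be the point of $Z_k$ whose projection is nearest to $u$, with ties resolved to the left. For $x\in\operatorname{supp}\nu$ we have $|\theta\cdot(x-\pi_k(\theta\cdot x))|\le\delta_k$. By (2),

$$\int\|x-\pi_k(\theta\cdot x)\|\,d\sigma\le\sum_{z\in Z_k}\|x-z\|\,\sigma\{|\theta\cdot(x-z)|\le\delta_k\}\le Ck^{1-1/s}.\tag{5}$$

The variation $L_k$ of $\pi_k$ is the length of the polygonal path that visits $Z_k$ in projected order. The point $z_{k+1}$ is inserted next to $\pi_k(\theta\cdot z_{k+1})$. The triangle inequality gives

$$L_{k+1}\le L_k+2\|z_{k+1}-\pi_k(\theta\cdot z_{k+1})\|.$$

Hence $\int L_M\,d\sigma\le C\sum_{k<M}k^{1-1/s}$.

For $\psi\in\Psi_\xi$, take $b=\psi\circ\pi_M$. Then $\operatorname{Var}(b)\le\|\xi\|L_M$, and Jensen's inequality gives

$$\int|m^\nu_\psi-b|\,d\theta_\#\nu\le\|\xi\|\int\|x-\pi_M(\theta\cdot x)\|\,d\nu(x).$$

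Consequently,

$$\int K_\theta(\nu,\psi;h)\,d\sigma\le C\|\xi\|\Big(M^{1-1/s}+h\sum_{k<M}k^{1-1/s}\Big).$$

Take $M=\lceil1/h\rceil$ and integrate against $|w|$ to obtain the first claim.

Under $\gamma_\theta^{\nu,\nu}$ the two points have the same projection. So (5) gives $\int\|x-y\|\,d\bar\gamma^{\nu,\nu}\le Ck^{1-1/s}$ for every $k$. For $s<1$, let $k\to\infty$. ∎

### A.4 Dimension greater than one

**Lemma A.3.** *If $\nu\in\mathcal H_s(A)$ and $0<h\le1$, then $\mathcal K(\nu;h)\le Ch^{(s-1)/(s+1)}$.*

*Proof.* Put $r=(s-1)/2$ and fix $\psi\in\Psi_\xi$. First,

$$\|\psi\nu\|_s\le C(1+\|\xi\|)^{r+1}\|\nu\|_s.\tag{6}$$

For $s\ge d$, this follows because $\widehat{\psi\nu}$ is a combination of two translates of $\hat\nu$, and $1+\|\zeta\pm\xi\|^2\le2(1+\|\zeta\|^2)(1+\|\xi\|^2)$. For $s<d$, the weight $(1+\|\zeta\|^2)^{(s-d)/2}$ is a positive mixture of Gaussians. Thus $\|\psi\nu\|_s^2$ is the integral of $\psi(x)\psi(y)$ against a positive kernel and $\nu\otimes\nu$, and is at most $\|\nu\|_s^2$.

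Define

$$I_\theta^2=\int_{|v|\ge1}\big(|\hat\nu(v\theta)|^2+|\widehat{\psi\nu}(v\theta)|^2\big)|v|^{2r}\,dv.$$

Polar coordinates and (6) give $\int I_\theta\,d\sigma\le C(1+\|\xi\|)^{r+1}$. When $I_\theta<\infty$, the projections of $\nu$ and $\psi\nu$ have $L^2$ densities $f$ and $g=mf$ supported in $[-1,1]$, where $m=m^\nu_\psi$.

For an integer $M\ge1$, a change of variables in each summand gives

$$\int_1^2\sum_{|k|>M}|\hat f(\omega k)|^2\,d\omega\le2\int_{|v|>M}|\hat f(v)|^2\,dv,$$

and likewise for $g$. Choose $\omega\in[1,2]$ at which the sum of the two series is at most its average. Expand $f,g$ in Fourier series of period $2\pi/\omega>2$. By Parseval's identity, their partial sums $f_M,g_M$ of degree $M$ satisfy

$$\|f-f_M\|_{L^1[-1,1]}+\|g-g_M\|_{L^1[-1,1]}\le CI_\theta M^{-r}.$$

Let $b$ be $g_M/f_M$ truncated to $[-1,1]$, and set $b=0$ at the zeros of $f_M$. The trigonometric polynomial $f_M$ has positive mean, so it has $O(M)$ zeros per period. The polynomial $g_M'f_M-g_Mf_M'$ either vanishes identically or has $O(M)$ zeros per period. Hence $b$ has $O(M)$ monotone pieces, and $\operatorname{Var}(b)\le CM$.

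Since $|m|\le1$, truncation gives $|m-b||f_M|\le|mf_M-g_M|$. Therefore

$$|m-b|f\le|mf_M-g_M|+2|f-f_M|\le|g-g_M|+3|f-f_M|.$$

It follows that

$$\int K_\theta(\nu,\psi;h)\,d\sigma\le C\big((1+\|\xi\|)^{r+1}M^{-r}+hM\big).$$

For $M=\lceil(1+\|\xi\|)h^{-1/(r+1)}\rceil$, this is at most $C(1+\|\xi\|)h^{r/(r+1)}$. Integrate against $|w|$ and use $r/(r+1)=(s-1)/(s+1)$. ∎

## B Proof of Theorem 2.6: Lower bounds

### B.1 Two combs and two anchors

Choose $M\ge2$, heights $0\le y_1<\dots<y_M\le1/10$, and $0<\varepsilon\le1/100$. Put

$$g_i=y_{i+1}-y_i,\qquad G=\sum_{i,j<M}\min\{g_i,g_j\},\qquad \rho=\varepsilon\min_i g_i\le\varepsilon/M.$$

The *teeth* $\beta_i^\pm$ are probability measures supported within distance $\rho$ of $z_i^\pm=\pm\frac12e_1+y_ie_2$. The *anchors* $\alpha^\pm$ are probability measures supported within distance $\varepsilon$ of $\pm\frac12e_2$. Let $\alpha=\frac12(\alpha^++\alpha^-)$. For $h>0$ with $\lambda:=2Mh\le1/2$, define

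$$\mu=(1-\lambda)\alpha+h\sum_{i=1}^M(\beta_i^-+\beta_i^+),\qquad \nu=\mu+h(\alpha^+-\alpha^-).$$

Both belong to $\mathcal P(B)$, and $\chi^2(\nu\|\mu)=4h^2/(1-\lambda)\le8h^2$.

Suppose $h\le1/(4\sqrt n)$. The laws of the data under $(\mu,\nu)$ and $(\mu,\mu)$ then have relative entropy at most $1/2$. By Pinsker's inequality, they share a common submeasure of mass at least $1/2$. Integrating the triangle inequality for an estimator against this submeasure gives

$$\mathfrak R_n(\mathcal M)\ge\tfrac14\big|\mathcal D_p^p(\mu,\nu)-\mathcal D_p^p(\mu,\mu)\big|\qquad\text{whenever }\mu,\nu\in\mathcal M.\tag{7}$$

The first measure is the same in both hypotheses, so knowing it does not help.

### B.2 The effect of shifting by one tooth

In this subsection, constants depend only on $d$ and $p$. Let $S_\theta$ be the projection of the two closed balls of radius $\varepsilon$ about $\pm\frac12e_2$, and let $T_\theta=\{t:q^\mu(t)\in S_\theta\}$. Write

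$$D_\theta(\mu,\nu)-D_\theta(\mu,\mu)=P_\theta+E_\theta,\qquad P_\theta=\int_{[0,1]\setminus T_\theta}\iint\|x-y\|^p\,d\mu^t\,d\nu^t\,dt.$$

The complement of $T_\theta$ has measure at most $\lambda$, so $0\le P_\theta\le2^p\lambda$.

**Lemma B.1.** $\mathcal D_p^p(\mu,\nu)\ge\int P_\theta\,d\sigma\ge chG$.

*Proof.* Restrict to $\theta_2\ge1/2$ and order points by the 2-Lipschitz function $\ell(x)=\theta\cdot x/\theta_2$. The image of this restriction of $\sigma$ under $\theta\mapsto\theta_1/\theta_2$ has density bounded below on $[-1,1]$.

For $i,j<M$, let $\Theta_{ij}$ consist of the directions in this range for which

$$4\rho<\ell(z_{j+1}^+)-\ell(z_i^-)<\min\{g_i,g_j\}-4\rho.$$

The middle expression equals $y_{j+1}-y_i+\theta_1/\theta_2$. Thus the condition specifies an interval of slopes inside $[-1/5,1/5]$, of length at least $\frac12\min\{g_i,g_j\}$. Hence $\sigma(\Theta_{ij})\ge c\min\{g_i,g_j\}$.

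Let $\theta\in\Theta_{ij}$. On every tooth, $|\ell|<1/4$. So the anchor $\alpha^-$ precedes all teeth, the anchor $\alpha^+$ follows them, and no tooth projects into $S_\theta$. The centers $z_i^-$ and $z_{j+1}^+$ are consecutive. Each is at $\ell$-distance more than $4\rho$ from every other center, so the projections of their teeth meet no other tooth's projection.

Under $\mu$, the tooth $\beta_i^-$ therefore occupies a quantile interval $I$ of length $h$ outside $T_\theta$, and $\beta_{j+1}^+$ occupies $I+h$. Under $\nu$, the first anchor is lighter by $h$, so $\beta_{j+1}^+$ occupies $I$. This interval contributes at least $2^{-p}h$ to $P_\theta$.

For a fixed direction, each $i$ has at most one such $j$, and different $i$ give disjoint intervals. Thus $P_\theta\ge2^{-p}h\sum_{i,j}\mathbf 1_{\Theta_{ij}}(\theta)$. Integrate over $\theta$. ∎

**Lemma B.2.** *We have*

$$\mathcal D_p^p(\mu,\mu)\le C\varepsilon,\qquad \int|E_\theta|\,d\sigma\le C(\varepsilon\lambda+h)+2\mathcal K(\alpha;h).$$

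*Proof.* Let $\eta_\theta$ be the mass of the combs that projects into $S_\theta$. By (2), $\int\eta_\theta\,d\sigma\le C\varepsilon\lambda$.

The plan $\gamma_\theta^{\mu,\mu}$ pairs points with equal projections. A pair of teeth with centers $z,z'$ receives mass at most $h$, and receives none unless $|\theta\cdot(z-z')|\le2\rho$. Its cost per unit mass is at most $2^{p-1}(\|z-z'\|+2\rho)$. By (2), all pairs of teeth together contribute at most

$$ChM^2\rho\le C\varepsilon\lambda\tag{8}$$

to $\mathcal D_p^p(\mu,\mu)$. The same argument bounds the contribution of pairs of anchors by $C\varepsilon$. Mixed pairs receive mass at most $2\eta_\theta$. This proves the first claim.

For almost every $t\notin T_\theta$, the measure $\mu^t$ is carried by the teeth. So (8) bounds the average size of the part of $E_\theta$ that comes from these $t$. By Lemma A.1, the remaining part is bounded in absolute value by

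$$\int\sum_{\psi\in\Psi_\xi}J_\theta(\psi)\,|w(\xi)|\,d\xi,\qquad J_\theta(\psi)=\int_{T_\theta}\big|m^\mu_\psi(q^\mu(t))-m^\nu_\psi(q^\nu(t))\big|\,dt.$$

The projected distribution functions of $\mu$ and $\nu$ differ by at most $h$. Since $S_\theta$ is a union of two intervals, the set of $t\in T_\theta$ with $q^\nu(t)\notin S_\theta$ has measure at most $4h$. For any admissible $b$, (3) gives

$$J_\theta(\psi)\le\int_{S_\theta}|m^\mu_\psi-b|\,d\theta_\#\mu+\int_{S_\theta}|m^\nu_\psi-b|\,d\theta_\#\nu+h\int|b'|+8h.$$

The signed measure $(m^\mu_\psi-b)\,\theta_\#\mu$ is the projection of $(\psi(x)-b(\theta\cdot x))\,d\mu(x)$, which is linear in $\mu$. On $\{\theta\cdot x\in S_\theta\}$, both $\mu$ and $\nu$ differ from $(1-\lambda)\alpha$ by a signed measure of total variation at most $\eta_\theta+2h$. Each of the first two integrals is therefore at most

$$\int|m^\alpha_\psi-b|\,d\theta_\#\alpha+2\eta_\theta+4h.$$

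Minimizing over $b$ yields $J_\theta(\psi)\le2K_\theta(\alpha,\psi;h)+4\eta_\theta+16h$. Integration proves the second claim. ∎

### B.3 Finite measures and dimension at most one

**Proof of (i).** Take Dirac teeth and anchors, $M=\lfloor N/2\rfloor-1$, and equal gaps $1/(10(M-1))$. Set $h=\frac14\min\{n^{-1/2},M^{-1}\}$. Then $G=(M-1)/10$ and $\mathcal D_p(\mu,\mu)=0$. Lemma B.1 and (7) give the lower bound $c\min\{1,N/\sqrt n\}$. ∎

**Proof of (ii).** Put $\kappa=2^{-1/s}$ and choose $J\ge1$ with $2^{J-1}<\sqrt n\le2^J$. Take $M=2^J$, $h=2^{-J}/4$, and the heights

$$\frac{1-\kappa}{10}\sum_{k=1}^J a_k\kappa^{k-1},\qquad a\in\{0,1\}^J.$$

For each $1\le k\le J$, there are $2^{k-1}$ consecutive pairs of words that first differ at digit $k$. Each gives a gap of length $\frac1{10}\big((1-2\kappa)\kappa^{k-1}+\kappa^J\big)$. Keeping only pairs of gaps with the same $k$, we get

$$G\ge\frac1{10}\sum_{k=1}^J4^{k-1}\big((1-2\kappa)\kappa^{k-1}+\kappa^J\big)\ge c_s\sum_{k=1}^J2^{k(2-1/s)}.$$

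For the last inequality, use the first term in the bracket if $s<1$ and the second if $s=1$. Thus $hG$ is at least a constant times the rate in (ii).

For $0\le k\le J$, the teeth of one comb that share their first $k$ digits form a cluster of diameter $O(\kappa^k)$ and mass $\kappa^{ks}/4$. There are $2^{k+1}$ clusters, and their lowest centers are $c_s\kappa^k$-separated.

With Dirac teeth and anchors, it follows that $\mu,\nu\in\mathcal C_s(A_0)$ for some $A_0$ independent of $n$. The self-cost is zero, so Lemma B.1 and (7) prove the claim among finite measures.

For the Ahlfors regular version, use the natural measure on the two-branch Cantor set with ratio $\kappa$. For $s=1$, this is the uniform measure on a segment. Let the teeth be similar copies of diameter $\rho$, and the anchors copies of diameter $\varepsilon$. For fixed $\varepsilon$, we have $\rho\asymp\kappa^J$ and $h\asymp\rho^s$. The cluster estimates give regularity above scale $\kappa^J$, and self-similarity gives it below that scale, uniformly in $n$. The measure $\nu$ is also regular, since $\frac12\mu\le\nu\le\frac32\mu$.

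If $s<1$, the self-cost vanishes by Lemma A.2. If $s=1$, then $hG\ge c$, and Lemma B.2 makes the self-cost at most half of $\mathcal D_p^p(\mu,\nu)$ once $\varepsilon$ is small. In both cases (7) applies. ∎

### B.4 Smooth densities

**Proof of (iii).** The risk is nonincreasing in $n$, so it suffices to treat large $n$. Take

$$h=\frac1{4\sqrt n},\qquad M=\lfloor h^{-2/(s+1)}\rfloor,\qquad g_i=g=\frac1{10(M-1)}.$$

Then $hG\asymp\lambda\asymp h^{(s-1)/(s+1)}\to0$. Fix a $C^\infty$ probability density $\varphi$ supported in $B$. Let the teeth and anchors be translates of its dilations to radii $\rho$ and $\varepsilon$. The parameter $\varepsilon$ will not depend on $n$.

We first check membership in the class. The Fourier transform of the two combs is bounded in modulus by $2h|\hat\varphi(\rho\xi)||Q(g\xi_2)|$, where $Q(v)=\sum_{k=1}^Me^{ikv}$. The mean of $|Q|^2$ over a period is $M$, so

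$$\int_{-R}^R|Q(gv)|^2\,dv\le CM(R+M).$$

Split frequency space into dyadic shells $1+\|\xi\|\asymp R$. Since $\hat\varphi$ decays rapidly, the squared $\|\cdot\|_s$ norm of the combs is at most

$$Ch^2\sum_{R=1,2,4,\dots}R^{s-1}M(R+M)(1+\rho R)^{-2s}\le C_\varepsilon h^2M^{s+1}\le C_\varepsilon.$$

Here we used $s>1$ and $\rho\asymp\varepsilon/M$. The anchors are fixed smooth densities. Hence $\mu,\nu\in\mathcal H_s(A_0)$ with $A_0$ independent of $n$.

The measure $\alpha$ has finite $\|\cdot\|_{s'}$ norm for every $s'$. Lemma A.3 gives $\mathcal K(\alpha;h)=O(h^a)$ for every $a<1$, and so $h+\mathcal K(\alpha;h)=o(\lambda)$. By Lemmas B.1 and B.2,

$$\int P_\theta\,d\sigma\ge c\lambda,\qquad \int|E_\theta|\,d\sigma\le C\varepsilon\lambda+o(\lambda),\tag{9}$$

where $c,C$ depend only on $d,p$. Fix $\varepsilon$ with $C\varepsilon\le c/2$. For large $n$, (7) gives

$$\mathfrak R_n(\mathcal H_s(A))\ge c\lambda/16\asymp n^{-\frac{s-1}{2(s+1)}}.$$

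This completes the proof of Theorem 2.6. ∎

### B.5 Proofs of the corollaries

**Corollary 3.1.** In Lemma B.1, the one-dimensional plan sends mass $h$ between two projected teeth that overlap nothing else. Every lift must send this mass between the teeth themselves. So the cost of $(\mu,\nu)$ is at least $chG$ for every lifting. The cost of $(\mu,\mu)$ is zero by assumption, and the argument for (7) applies to the same examples. ∎

**Corollary 3.2.** For $D:\mathbb S^{d-1}\to[0,2^p]$, let

$$\Phi(D)=\frac{\int De^{-\tau D}\,d\sigma}{\int e^{-\tau D}\,d\sigma}.$$

Its derivative in direction $H$ is $\int H\,\omega_D\,d\sigma$, where

$$\omega_D=\frac{(1-\tau D+\tau\Phi(D))e^{-\tau D}}{\int e^{-\tau D}\,d\sigma}.$$

We have $|\omega_D|\le C_{\tau,p}$ everywhere, and $\omega_D\ge1/4$ wherever $\tau D\le1/2$. Thus $\Phi$ is Lipschitz in $L^1(\sigma)$, and (4) gives all the upper bounds. Also $\Phi(D)\asymp\int D\,d\sigma$, so the proofs in B.3 carry over.

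For (iii), let $D$ be any convex combination of $\theta\mapsto D_\theta(\mu,\mu)$ and $\theta\mapsto D_\theta(\mu,\nu)$. Lemma B.2 and $P_\theta\le2^p\lambda$ give $\int D\,d\sigma\le C\varepsilon+o(1)$. By Markov's inequality, $\sigma\{\tau D>1/2\}\le C\varepsilon+o(1)$. Using (9) and $0\le P_\theta\le2^p\lambda$, we obtain

$$\int(P_\theta+E_\theta)\,\omega_D\,d\sigma\ge\big(c/4-C\varepsilon-o(1)\big)\lambda,$$

uniformly over these combinations, with $C$ depending only on $d,p,\tau$. Choose $\varepsilon$ small and integrate along the segment. The two values of $\Phi$ differ by at least a constant times $\lambda$, and the argument for (7) applies. ∎

**Corollary 3.3.** Repeat B.4 with $M=\lfloor h^{-1/(d+k)}\rfloor$. The teeth have disjoint supports, so the combs have $C^k$ norm $O(h\rho^{-d-k})=O_\varepsilon(1)$. Now $\lambda\asymp h^{1-1/(d+k)}$, and (9) holds as before. Choosing $\varepsilon$ small and applying (7) gives the stated bound. ∎
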